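# Master Keys for Independent Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether computationally independent solutions can have a short common description. Ranjan, Chari and Rohatgi showed that, unless $PH$ collapses, there are tuples of uniquely satisfiable formulas in which no satisfying assignment can be computed from the others. Call a string a *master key* if a polynomial time decoder recovers all the assignments from it and the formulas. Our adversaries and learners are non-uniform, and hardness means hardness for infinitely many lengths.

We prove that any polynomial number of independent formulas of length $n$ can share a master key of $n^\epsilon$ bits if and only if polynomial size circuits are not PAC learnable. The assignments can even form the truth table of a circuit of size $n^\epsilon$, for every $\epsilon>0$, if and only if there are no natural proofs of exponential circuit lower bounds.

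We then study teachers in the counterexample model who choose their answers from a polynomial size list decoded from a key of $n^\alpha$ bits, $0<\alpha<1$. Against them, the number of counterexamples needed for $MAXCLIQUE$ has exponent $0$, $\alpha$ or $1$, and we determine exactly when each case occurs. The same holds for probabilistic students.

## 1 Introduction

Knowing some solutions of a problem need not make it easier to find a better one. The counterexample model of Krajíček, Pudlák and Sgall [KPS90] makes this precise. A polynomial time student proposes solutions, and an all-powerful teacher refutes each non-optimal proposal by exhibiting a better solution. Ranjan, Chari and Rohatgi [RCR90] proved that $MAXCLIQUE$ and other problems require $n^{1-\epsilon}$ counterexamples unless $PH$ collapses. Their tool is a tuple of *independent* formulas: given the satisfying assignments of all but one, the student still cannot satisfy the last.

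In that proof the teacher holds a separate secret for every counterexample. Is this necessary? Could the assignments be useless for computing one another, and yet all follow from one short string? In terms of the model, how much must a teacher know in order to keep a student busy? The counting argument of [RCR90] gives no control over the assignments it selects. Pseudorandom functions and injective one-way functions together easily give short keys. We show that a complete answer comes from a third assumption, the hardness of learning.

Section 2 gives the definitions and discusses earlier work. Transducers, students and learners are non-uniform throughout, and lower bounds hold for infinitely many lengths. In Section 3 we prove a dichotomy (Theorem 2). If circuits are not learnable, a key of $n^\epsilon$ bits serves for any polynomial number of independent formulas. If they are learnable, then for every constant $c$, any $r$ formulas with a key shorter than $cr\log n$ are dependent. We also characterize, in terms of natural proofs, when independent assignments can be generated by a small circuit that never sees the formulas (Theorem 3).

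In Section 4 we consider teachers who choose, in any manner, from a polynomial size list decoded from the instance and a key. For keys of $n^\alpha$ bits, $0<\alpha<1$, the number of counterexamples needed for $MAXCLIQUE$, $MAXINDSET$ and $MINCOVER$ is as follows.

| Case | Counterexamples |
|---|---|
| $NP\subseteq P/poly$ | none |
| $NP\not\subseteq P/poly$, circuits learnable | $n^{\alpha-o(1)}$ |
| circuits not learnable | $n^{1-o(1)}$ |

Thus the lower bounds of [RCR90] survive the compression of the teacher's knowledge to $n^\alpha$ bits exactly when learning is hard. Otherwise one can beat the trivial strategy, which merely repeats the last counterexample, by a polynomial factor. Section 5 extends this to probabilistic students.

## 2 Preliminaries

Logarithms are to base 2. *Transducers* and *students* run in polynomial time with polynomial advice, so they may be viewed as circuits. Probabilistic circuits may sample uniformly from any finite range, which fair coins simulate with exponentially small error. Formulas can be padded to any greater length. A formula can also carry any string $z$ as a *tag*: we conjoin a tautology of length $O(|z|+1)$ in its first variable that spells out $z$.

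### 2.1 The counterexample model and master keys

An NP-optimization problem has polynomially long feasible solutions, whose feasibility and value are computable in polynomial time. By convention the empty string is feasible and worse than every other solution. The *size* of a graph is its number of vertices, and that of a formula is its length. $LEXMAXSAT$ asks for the lexicographically largest satisfying assignment.

In each round of a protocol the student presents a feasible solution. The teacher accepts if it is optimal, and otherwise returns a better solution, called a *counterexample*.

$USAT^{=n}$ is the set of formulas of length $n$ with exactly one satisfying assignment, and $s(F)$ denotes that assignment.

**Definition 1** *An $r$-tuple of length $n$ is a sequence $\mathbf F=(F_1,\dots,F_r)$ of formulas in $USAT^{=n}$ over the same variables. A transducer $D$* breaks *$\mathbf F$ if, for some $j$, it outputs $s(F_j)$ when given $\mathbf F$, $j$ and all $s(F_i)$ with $i\ne j$. Otherwise $\mathbf F$ is* independent *for $D$.*

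**Theorem 1 ([RCR90])** *Suppose $PH$ does not collapse. For every uniform transducer and polynomial $r$ there are independent $r(n)$-tuples for infinitely many $n$. For every $\epsilon>0$, no uniform student solves $LEXMAXSAT$, $MAXINDSET$, $MAXCLIQUE$ or $MINCOVER$ with $n^{1-\epsilon}$ counterexamples.*

Arguments of this kind go back to [KPT91, KPS90]. Ježil and Tsintsilidas [JT26] recently extended them to students who make many proposals per round. These works place no bound on what the teacher knows. We introduce one.

**Definition 2** *A* decoder *is a uniform polynomial time machine $K$ which maps a pair $(x,\tau)$ to a list of strings. The string $\tau$ is a* master key *for $y_1,\dots,y_m$, with respect to $K$ and $x$, if every $y_j$ occurs in $K(x,\tau)$. A master key for a tuple $\mathbf F$ is a master key for its satisfying assignments, with $x=\mathbf F$.*

**Definition 3** *A teacher is* $b(n)$-keyed *with respect to $K$ if, for each instance $x$ of size $n$, the counterexamples she may give on $x$ have a master key of length at most $b(n)$. The class $\mathcal C_b[f]$ consists of the problems for which, for every decoder $K$, some student needs at most $f(n)$ counterexamples against every $b(n)$-keyed teacher, on all large instances.*

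The teacher's choices from the list may be adaptive and arbitrarily hard to compute.

**Example:** Consider a polynomial time teacher for $MAXCLIQUE$ whose reply depends on the graph, on $b(n)$ secret bits, and on the size of the proposed clique. She is $b(n)$-keyed, since a decoder can list her replies to all sizes.

### 2.2 Learning and natural properties

For $\tau\in\{0,1\}^k$, let $C_\tau:\{0,1\}^k\to\{0,1\}$ be the circuit described by $\tau$, or the constant $0$ if there is none. We use a standard encoding that allows padding and unused inputs.

**Definition 4** *Circuits are* learnable *if there are a polynomial $q$ and polynomial size probabilistic circuits $P_k$ such that the following holds for all large $k$, all $\tau\in\{0,1\}^k$ and all distributions on $\{0,1\}^k$. Given $q(k)$ independent labelled samples $(z,C_\tau(z))$ and one more independent sample $z'$, the circuit $P_k$ outputs $C_\tau(z')$ with probability at least $1/2+1/q(k)$.*

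By boosting [Sch90], this is the non-uniform version of distribution-free PAC learning [Val84] with unrestricted hypotheses. It holds if $NP\subseteq P/poly$, and fails if non-uniformly secure one-way functions exist. Deriving its failure from the worst-case hardness of $NP$ faces known barriers [ABX08].

**Definition 5 ([RR97])** *A* $\gamma$-natural property *is a family of circuits of size $2^{O(m)}$ which read truth tables of $m$-variable functions. For all large $m$ they accept a $2^{-O(m)}$ fraction of all tables, and reject every function with a circuit of size at most $2^{\gamma m}$.*

Several of our tools come from work on these notions. The passage from refuting random labels to learning is from [DS16, Vad17], and Nanashima [Nan20] characterized hardness of learning by a local form of hitting set generator. Predicting a string from a test on its inner products follows Hirahara's direct product generator [Hir20]. Lemma 3 below is close in spirit to the chain rules for time-bounded Kolmogorov complexity of Kabanets and Kolokolova [KK25]. Pich [Pic20] related learning and natural proofs to a different interactive task, that of finding errors of small circuits. To our knowledge, the compressibility of independent solutions, or of a teacher's counterexamples, has not been considered before.

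We use three standard facts. Let $U_\nu$ be the set of formulas of length at most $\nu^2$ in the variables $X_1,\dots,X_\nu$ with exactly one satisfying assignment in $\{0,1\}^\nu$.

**Fact 1** (minimax with sampling [LY94]): Let $Z$ be a nonempty set of strings of length at most $N$, let $\mathcal A$ be finite, and let $g:\mathcal A\times Z\to[-1,1]$. Suppose that for every distribution $\mu$ on $Z$ some $A\in\mathcal A$ has $E_{z\sim\mu}\,g(A,z)\ge\delta$. Then some list of $O(N/\delta^2)$ members of $\mathcal A$ has average payoff at least $\delta/2$ on every $z\in Z$.

**Fact 2** ([GL89]): For $f:\mathbb F_2^\ell\to\{\pm1\}$ put $\hat f(y)=E_v[f(v)(-1)^{\langle v,y\rangle}]$. With oracle access to $f$, one can compute in time $poly(\ell,1/\eta)$ a list which, with probability at least $3/4$, contains every $y$ with $|\hat f(y)|\ge\eta$.

**Fact 3** ([VV86]): There is a constant $d_0$ with the following property. If a circuit of size $t$ finds $s(F)$ for all $F\in U_\nu$, then a circuit of size $poly(t,\nu)$ decides satisfiability for formulas of length at most $\nu^{1/d_0}$.

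For Fact 3, apply the Valiant–Vazirani reduction, force unused variables to be false, check the answer, repeat, and fix the coins.

## 3 The Complexity of Describing Independent Assignments

Our first lemma gives control over the satisfying assignments of an independent tuple. By negating variables we can move the assignment of a hard formula to any string we like. If that string is random, the move reveals nothing. So the strings to which we cannot move while keeping independence are caught by an efficient statistical test.

**Lemma 1** *For every transducer $D$ and polynomial $r$ there is a polynomial $t$ with the following property. Let $\nu$ be large, $n=\nu^3$, $r=r(n)$ and $0\le\lambda\le\nu^2$. Then at least one of the following holds.*

*(i) A circuit of size $t(\nu)$ finds $s(F)$ for all $F\in U_\nu$.*

*(ii) There is a circuit $A$ of size $t(\nu)$, with inputs $z\in(\{0,1\}^\lambda)^r$ and $w\in(\{0,1\}^\nu)^r$, such that:*

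- *for every $z$, $A$ accepts $(z,w)$ for at most half of all $w$;*
- *whenever $A$ rejects $(z,w)$, there is an $r$-tuple of length $n$, independent for $D$, whose $j$-th formula has tag $z_j$ and satisfying assignment $w_j$ for every $j$.*

**Proof:** For $F\in U_\nu$ and $v\in\{0,1\}^\nu$, form $F[v,z_j]$ by negating each variable $X_i$ with $v_i=1$, attaching the tag $z_j$, and padding to length $n$. Its unique satisfying assignment is $s(F)\oplus v$. For $\mathbf F\in U_\nu^r$ define
$$\mathbf F_{z,w}=\big(F_j[\,s(F_j)\oplus w_j,\ z_j\,]\big)_{j\le r}.$$
The satisfying assignments of this tuple are $w_1,\dots,w_r$.

Let $\mathcal A$ be the set of circuits of the following kind. On input $F$, the circuit puts $F[v,z_j]$ in position $j$ of a tuple, runs $D$ for position $j$, and adds $v$ to the result modulo 2. Here $j$, $v$, $z_j$, the other formulas and their assignments are constants. These circuits have size $poly(\nu)$.

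Suppose that for every distribution on $U_\nu$ some member of $\mathcal A$ finds $s(F)$ with probability at least $1/(4r)$. By Fact 1 there is a polynomially long list of members, at least one of which succeeds on each $F$. Running them all and checking their outputs gives (i).

Otherwise fix a distribution $\mu$ on which every member succeeds with probability less than $1/(4r)$. Fix $z$, draw $F_1,\dots,F_r$ independently from $\mu$, and draw $w$ uniformly. The shifts $v_i=s(F_i)\oplus w_i$ are uniform and independent of $\mathbf F$.

Condition on all the shifts and on all $F_i$ with $i\ne j$. Then $F_j$ still has distribution $\mu$. Moreover, $D$ outputs $w_j$ exactly when the corresponding member of $\mathcal A$ outputs $s(F_j)$. Summing over $j$,
$$\Pr_{\mathbf F,w}[D\text{ breaks }\mathbf F_{z,w}]<1/4 .$$

Call $\mathbf F$ *good for $z$* if $D$ breaks $\mathbf F_{z,w}$ for at most half of all $w$. By Markov's inequality, $\mathbf F$ is good for $z$ with probability at least $1/2$. There are $2^{r\lambda}$ choices of $z$, so some list of $r\lambda+1$ sequences $\mathbf F$ contains a good one for every $z$.

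Build this list, with its satisfying assignments, into $A$. Let $A$ accept $(z,w)$ if $D$ breaks $\mathbf F_{z,w}$ for every $\mathbf F$ in the list. Both parts of (ii) follow. ∎

As a first consequence we recover the lemma of [RCR90], under the assumption used in [KPT91, KPS90].

**Corollary 1** *If $NP\not\subseteq P/poly$, then for every transducer $D$ and polynomial $r$ there are $r(n)$-tuples of length $n$, independent for $D$, for infinitely many $n$.*

**Proof:** Otherwise (ii) fails for all large $\nu$, since $A$ must reject something. So (i) holds, and Fact 3 gives $NP\subseteq P/poly$. ∎

For the opposite direction we turn a statistical test into a way of computing new solutions.

**Lemma 2** *Let $y_1,\dots,y_m\in\mathbb F_2^\ell$. Let $\rho$ be a uniform $\kappa\times\ell$ matrix over $\mathbb F_2$ and let $w\in\{0,1\}^{m\kappa}$ be uniform. Suppose a probabilistic circuit $A$ satisfies*
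$$\Pr[A(\rho,\rho y_1,\dots,\rho y_m)=1]-\Pr[A(\rho,w)=1]\ge\delta .$$
*Then for some $j$, a fixed probabilistic algorithm, given $A$, the parameters and $y_1,\dots,y_{j-1}$, outputs a list containing $y_j$ with probability at least $1/2$. It runs in time $poly(|A|,\ell,m,2^\kappa,1/\delta)$.*

**Proof:** Let $h_u$ be the acceptance probability when the first $u$ of the $m\kappa$ bits are the true ones and the rest are uniform. For some $u$ we have $h_u-h_{u-1}\ge\eta$, where $\eta=\delta/(m\kappa)$. Let the $u$-th true bit be $\langle\rho_i,y_j\rangle$, where $\rho_i$ is row $i$ of $\rho$.

Let $\omega$ consist of the other rows, the random bits after position $u$, and the coins of $A$. For fixed $\omega$, let $A_\beta(v)$ be the output of $A$ when $\rho_i=v$, the bits before $u$ are true, and bit $u$ is $\beta$. Put $f_\beta=(-1)^{A_\beta}$. Then
$$h_u-h_{u-1}=\tfrac12E_{\omega,v}\big[(-1)^{\langle v,y_j\rangle}(A_0(v)-A_1(v))\big]=\tfrac14E_\omega\big[\hat f_1(y_j)-\hat f_0(y_j)\big].$$
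So $\max_\beta|\hat f_\beta(y_j)|$ has mean at least $2\eta$. As it never exceeds 1, it is at least $\eta$ with probability at least $\eta$.

To evaluate $f_\beta$ we need $\omega$, the vectors $y_1,\dots,y_{j-1}$, and the bits $\langle\rho_{i'},y_j\rangle$ for $i'<i$. These last bits do not depend on $v$. For every $i$, the algorithm samples $\lceil2/\eta\rceil$ values of $\omega$. For each, it tries all values of those bits and both values of $\beta$, and applies Fact 2. The union of the lists contains $y_j$ with probability at least $\frac34(1-e^{-2})>\frac12$. ∎

The next lemma uses one fact about learning, stated and proved as Lemma 5 in the appendix. If circuits are learnable, then a single efficient test can tell *every* output of *every* small circuit that stretches its input by one bit from a random string, given that circuit.

**Lemma 3** *Assume circuits are learnable. Let $K$ be a decoder, $p$ a polynomial and $c>0$ a constant. For all large $n$ and $1\le m\le p(n)$ there is a circuit $L$ of size $poly(n)$ with the following property. If $|x|\le p(n)$ and $y_1,\dots,y_m$ have a master key of length less than $cm\log n$, then for some $j$ the list $L(x,y_1,\dots,y_{j-1})$ contains $y_j$.*

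**Proof:** Put $b=\lceil c\log n\rceil$. Encode keys of length less than $mb$ by strings of exactly $mb$ bits. For such keys, $K(x,\tau)$ has at most $2^e$ entries with $e=O(\log n)$. Encode each entry by $\ell=poly(n)$ bits.

A *seed* is a string $\sigma=(\tau,i_1,\dots,i_m)$ of $S=m(b+e)$ bits. It determines $y_1,\dots,y_m$ as the entries of $K(x,\tau)$ in positions $i_1,\dots,i_m$, with undefined entries taken to be zero. Every sequence in the statement arises from a seed.

Put $\kappa=b+e+1$, so that $m\kappa\ge S+1$. For a $\kappa\times\ell$ matrix $\rho$ define
$$G_{x,\rho}(\sigma)=\text{the first }S+1\text{ bits of }(\rho y_1,\dots,\rho y_m).$$
From $x$ and $\rho$ we can efficiently build a circuit for $G_{x,\rho}$ whose description has a fixed length $N=poly(n)$, with $N\ge S$. Let $A$ be the test of Lemma 5 for $S$ and $N$. Let $A_x(\rho,w)$ run $A$ on $G_{x,\rho}$ and the first $S+1$ bits of $w$.

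The gap in Lemma 5 holds for every $\rho$ and $\sigma$. Hence, for every seed, $A_x$ satisfies the hypothesis of Lemma 2 with $\delta=1/poly(n)$. Since $2^\kappa=poly(n)$, the algorithm of that lemma runs in polynomial time.

Repeat it $p(n)+S+2$ times and merge the lists. There are fewer than $2^{p(n)+1+S}$ pairs $(x,\sigma)$, so one choice of coins succeeds for all of them. Fixing these coins gives $L$. ∎

We can now answer our question.

**Theorem 2** *The following are equivalent.*

*(a) Circuits are not learnable.*

*(b) There is a decoder $K$ such that, for every $\epsilon>0$, polynomial $r$ and transducer $D$, for infinitely many $n$ some $r(n)$-tuple of length $n$ is independent for $D$ and has a master key of length at most $n^\epsilon$.*

*(c) There are a decoder $K$, a polynomial $r$ and a constant $c$ such that, for every transducer $D$, for infinitely many $n$ some $r(n)$-tuple of length $n$ is independent for $D$ and has a master key of length less than $c\,r(n)\log n$.*

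**Proof:** (b) implies (c), by taking $r(n)=n$ and $\epsilon=c=1$.

To see that (c) implies (a), assume circuits are learnable. Given $K$, $r$ and $c$, take $L$ from Lemma 3 with $m=r(n)$. For position $j$, let $D$ search $L(\mathbf F,s(F_1),\dots,s(F_{j-1}))$ for an assignment satisfying $F_j$. For all large $n$, $D$ breaks every tuple with a key shorter than $c\,r(n)\log n$. So (c) fails.

It remains to show that (a) implies (b). Our decoder treats each formula separately. Given $\tau$ of length $k$, it cuts the tag of the formula into $k$-bit blocks and outputs the string of values of $C_\tau$ on these blocks. Suppose (b) fails for this decoder and some $\epsilon$, $r$, $D$. We construct a learner.

Fix a large integer $d\ge\max(2,1/\epsilon)$. For large $k$, apply Lemma 1 with $\nu=k^d$ and $\lambda=\nu k$. Then $k\le n^\epsilon$. Put $M=r\nu$, and view $z$ as $M$ points of $\{0,1\}^k$ and $w$ as $M$ labels. We claim that some circuit $A$ of size $poly(k)$ has the following two properties:

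- it accepts $(z,w)$ whenever $w$ is the labelling of $z$ by some $C_\tau$;
- for each $z$, it accepts at most half of all labellings.

In case (ii), take the circuit of the lemma. If it rejected the labelling by $C_\tau$, there would be an independent tuple with master key $\tau$, contrary to our supposition.

In case (i), let $A$ decide whether some $\tau\in\{0,1\}^k$ agrees with the first $k+1$ labels. This holds for at most half of all labellings. It is a satisfiability question of length $k^{O(1)}$, with an absolute exponent, so Fact 3 applies when $d$ is large enough. This proves the claim.

We finish with Yao's hybrid argument [Yao82]. The learner chooses $u\in\{1,\dots,M\}$ uniformly. It puts the test point in position $u$ and training points in the other positions. It keeps the true labels before $u$, and uses random bits from $u$ on. If $A$ accepts, it outputs the bit used at $u$, and otherwise the opposite bit.

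Let $h_u$ be the acceptance probability with $u$ true labels followed by random ones. Given $u$, the learner is correct with probability $1/2+h_u-h_{u-1}$. Since $h_M=1$ and $h_0\le1/2$, it is correct with probability at least $1/2+1/(2M)$. Thus circuits are learnable. ∎

The decoder above reads the formulas. One may ask for more: that the assignments have a small circuit of their own.

**Theorem 3** *The following are equivalent.*

*(a) There is no $\gamma$-natural property for any $\gamma>0$.*

*(b) For every $\epsilon>0$, polynomial $r$ and transducer $D$, for infinitely many $n$ there are an $r(n)$-tuple of length $n$, independent for $D$, and a circuit of size at most $n^\epsilon$ which maps $(j,i)$, written in binary, to the $i$-th bit of $s(F_j)$.*

**Proof:** Suppose a $\gamma$-natural property exists. Take $\epsilon=1$ and $r=n^a$ with $a\gamma\ge3$, and put $m=\lfloor\log r\rfloor$. Consider a tuple that has a circuit as in (b). For every vector $\rho$, the function $j\mapsto\langle\rho,s(F_j)\rangle$ on the first $2^m$ indices has a circuit of size $O(n^2)$. For large $n$ this is at most $2^{\gamma m}$.

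The property therefore always rejects this table, but it accepts a random table with probability at least $1/poly(n)$. Apply Lemma 2 to its complement, with $\kappa=1$ and the vectors $s(F_1),\dots,s(F_{2^m})$. For some $j$ we find $s(F_j)$ from the earlier assignments with probability at least $1/2$. Repeat $nr+1$ times and fix coins that work for all of the at most $2^{nr}$ tuples. The resulting transducer refutes (b).

Conversely, suppose (b) fails for some $\epsilon$, $r$, $D$. Fix a large integer $d\ge\max(2,1/\epsilon)$, and apply Lemma 1 with $\nu=k^d$ and $\lambda=0$. Choose a constant $g$ with $r\nu\le k^g$ for all large $k$. Given a large $m$, set $k=\lfloor2^{m/g}\rfloor$, and read the first $r\nu$ entries of a truth table on $m$ variables as $w=(w_1,\dots,w_r)$.

Call the table *simple* if it has a circuit of size at most $\sqrt k$. For a simple table, the $i$-th bit of $w_j$ is computed by a circuit of size $\sqrt k+O(\log^2k)\le n^\epsilon$. So in case (ii), the circuit $A$ accepts all simple tables and at most half of all tables.

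In case (i) we obtain such an $A$ from Fact 3. A circuit of size $\sqrt k$ has a $k$-bit description, and we test whether one of these agrees with the first $k+1$ entries.

In both cases $A$ has size $poly(k)=2^{O(m)}$. Its complement is a $\gamma$-natural property for $\gamma=1/(3g)$. ∎

## 4 Counterexample Computations with Keyed Teachers

We begin with the upper bound. It applies to every NP-optimization problem.

**Theorem 4** *If circuits are learnable, then every NP-optimization problem is in $\mathcal C_b[\,b(n)/(c\log n)\,]$ for every polynomially bounded $b$ and every constant $c>0$.*

**Proof:** Fix a decoder. Put $m=\lfloor b(n)/(c\log n)\rfloor+1$, so that $b(n)<cm\log n$, and take $L$ from Lemma 3. After receiving $y_1,\dots,y_{j-1}$, where $j\le m$, the student presents the best feasible solution among these, the empty string, and the entries of $L(x,y_1,\dots,y_{j-1})$.

Suppose a $b(n)$-keyed teacher gives $m$ counterexamples. By Lemma 3, some $y_j$ was in the list for round $j$. The proposal in that round was then at least as good as $y_j$, so $y_j$ was not a counterexample. Hence at most $m-1$ counterexamples are given. ∎

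For the lower bounds we adapt the disjunctions and disjoint unions of [RCR90]. In the rest of the paper, $\Pi$ is one of $LEXMAXSAT$, $MAXINDSET$, $MAXCLIQUE$ and $MINCOVER$.

**Lemma 4** *Let $r$ be a polynomial, $n$ large and $N\ge n^2r(n)$. In time $poly(N)$, an $r(n)$-tuple $\mathbf F$ of length $n$ can be mapped to an instance $x$ of $\Pi$ of size $N$, from which $\mathbf F$ can be read back. The instance has feasible solutions $Y_0,\dots,Y_r$, each better than the last, with $Y_r$ optimal, such that:*

1. *$Y_h$ is computable in polynomial time from $x$ and $s(F_1),\dots,s(F_h)$.*
2. *From any feasible solution one can compute a list of assignments in polynomial time. If the solution is better than $Y_h$, the list contains $s(F_j)$ for some $j>h$.*

**Proof:** For $LEXMAXSAT$, add new most significant variables that encode an index $J$. Take $\bigvee_j(J=j\wedge F_j)$, tag it with $\mathbf F$, and pad. Let $Y_0$ be the empty string and $Y_j=(j,s(F_j))$. These are the only feasible solutions.

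For $MAXINDSET$, convert $F_j$ to a 3CNF formula with $m_j=O(n)$ clauses by adding variables for its gates. Form the usual graph: it has a vertex for each occurrence of a literal, and edges within clauses and between opposite literals. Its largest independent sets have size $m_j$. Each of them yields $s(F_j)$, and one of them can be computed from $s(F_j)$.

Add $m_j-1$ pairwise non-adjacent *default* vertices, each joined to all the old vertices, and call the result $H_j$. An independent set of $H_j$ with at least $m_j$ vertices uses no default vertex. So it has exactly $m_j$ vertices and yields $s(F_j)$.

Let $x$ be the disjoint union of $H_0,H_1,\dots,H_r$, where $H_0$ records a self-delimiting encoding of $\mathbf F$. Bit $i$ of the encoding is 1 exactly when vertices $2i-1$ and $2i$ are adjacent. So far there are $O(nr)$ vertices, and we add isolated vertices to $H_0$ to reach $N$.

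Let $Y_h$ consist of the obvious maximum independent set of $H_0$, sets of size $m_j$ in $H_j$ for $1\le j\le h$, and the default vertices of $H_j$ for $j>h$. A larger independent set must have $m_j$ vertices in some $H_j$ with $j>h$.

For $MAXCLIQUE$ complement the graph, and for $MINCOVER$ complement the solutions. ∎

**Theorem 5** *Let $0<\epsilon<\alpha\le1$.*

*(a) If circuits are not learnable, then $\Pi\notin\mathcal C_{n^\alpha}[n^{1-\epsilon}]$.*

*(b) If $NP\not\subseteq P/poly$, then $\Pi\notin\mathcal C_{n^\alpha}[n^{\alpha-\epsilon}]$.*

*In both cases, on the hard instances, the teacher runs in polynomial time given her key.*

Part (b) is essentially the bound of [RCR90] with padding. We include it to complete the classification.

**Proof:** We write $n$ for the length of the formulas and $N=N(n)$ for the size of the instance given by Lemma 4. The teacher answers each non-optimal proposal with the first $Y_i$ that is better.

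Given a student, define a transducer $D$ as follows. For position $j$, it builds $x$ and $Y_0,\dots,Y_{j-1}$. It simulates the protocol for at most $r$ proposals, stopping early if none of these $Y_i$ is better than the current proposal. It applies part 2 of Lemma 4 to every proposal seen, and outputs an assignment satisfying $F_j$ if it finds one.

We claim that if the student finishes with fewer than $r$ counterexamples, then $D$ breaks $\mathbf F$. Number the proposals from $0$. The last one is optimal and has a number less than $r$. So there is a least $h<r$ such that proposal $h$ is better than $Y_h$.

Each proposal $i<h$ is no better than $Y_i$, so its answer lies among $Y_0,\dots,Y_{i+1}$, and hence among $Y_0,\dots,Y_h$. Proposal $h$ yields $s(F_j)$ for some $j>h$. For this $j$ the simulation reaches proposal $h$, which proves the claim. Thus a tuple independent for $D$ forces at least $r$ counterexamples.

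For (a), take $r=n^a$ and $N=n^{a+2}$, with $a$ so large that $r>N^{1-\epsilon}$ and $n\le N^\alpha$. By Theorem 2(b), for infinitely many $n$ there is a tuple independent for $D$ with a master key of length at most $n$. The decoder for $\Pi$ reads $\mathbf F$ from $x$, recovers its assignments from the key, and lists $Y_0,\dots,Y_r$. This decoder does not depend on the student, and the teacher is $N^\alpha$-keyed.

For (b), take $r=n^a$ and $N=\lceil n^{(a+2)/\alpha}\rceil$, with $a$ so large that $r>N^{\alpha-\epsilon}$ for large $n$. Use Corollary 1. The key is the list of all the assignments, which has at most $nr\le N^\alpha$ bits. ∎

**Corollary 2** *Let $\Pi$ be $MAXINDSET$, $MAXCLIQUE$ or $MINCOVER$, and let $0<\alpha<1$. Then*
$$\inf\{\beta\ge0:\Pi\in\mathcal C_{n^\alpha}[n^\beta]\}=
\begin{cases}
0&\text{if }NP\subseteq P/poly,\\
\alpha&\text{if }NP\not\subseteq P/poly\text{ and circuits are learnable},\\
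1&\text{if circuits are not learnable.}
\end{cases}$$

**Proof:** In the first case the student finds an optimum unaided. The second case follows from Theorems 4 and 5(b). The third follows from Theorem 5(a), since the trivial strategy needs at most $n$ counterexamples. ∎

## 5 Probabilistic Students

Following [RCR90], we now let the student toss coins, and ask only that she succeed with inverse polynomial probability.

**Definition 6** *A problem is in $\mathcal{PC}_b[f]$ if for every decoder there are a probabilistic student and a polynomial $q$ with the following property. On every large instance of size $n$, against every $b(n)$-keyed teacher, the student finishes within $f(n)$ counterexamples with probability at least $1/q(n)$.*

**Theorem 6** *Theorems 4 and 5 and Corollary 2 hold with $\mathcal{PC}$ in place of $\mathcal C$.*

**Proof:** The upper bounds carry over at once. For the lower bounds, note that the teacher in Theorem 5 is determined by $\mathbf F$ and does not depend on the student's coins. The transducer $D$ defined there is now probabilistic.

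Suppose the student finishes with fewer than $r$ counterexamples with probability at least $1/q$, where $q=q(N)$. Apply the claim in that proof to each outcome of her coins. It follows that for some $j$, $D$ outputs $s(F_j)$ with probability at least $1/(qr)$.

Run $D$ independently $qr(nr+1)$ times and keep any assignment satisfying $F_j$. This fails with probability less than $2^{-nr}$, and there are at most $2^{nr}$ tuples. So one choice of coins gives a deterministic transducer that breaks every tuple on which the student has success probability at least $1/q$. Apply Theorem 2(b), or Corollary 1, to this transducer. ∎

## 6 Conclusion

We have determined, in the non-uniform setting, when independent satisfying assignments can share a short description. Keys that work together with the formulas exist exactly when circuits are hard to learn. Small circuits that generate the assignments unaided exist exactly when there are no natural proofs of exponential lower bounds. The first equivalence has a sharp gap: either $r$ independent assignments need $cr\log n$ bits of key for every constant $c$, or $n^\epsilon$ bits suffice for every polynomial $r$. This gap settles the exponent of the number of counterexamples that keyed teachers can force for the three graph problems.

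Two questions remain open. First, Theorem 4 does not cover a polynomial time teacher who builds her counterexample from the entire proposal, since her answers need not lie in a short list. Our proof would require the circuit $G$ to simulate a student who herself contains the test for $G$. Does learnability suffice to beat such teachers? Second, our proofs use advice in an essential way, and we do not know the corresponding characterization for uniform students.

## Appendix

The following lemma is a tool, and we claim no novelty for it. Its proof combines the tree construction of [GGM86] with one-time pads and a minimax argument of the kind used in [OS17].

**Lemma 5** *Assume circuits are learnable. There is a polynomial $p$ such that, for all large $N$ and $1\le S\le N$, some probabilistic circuit $A$ of size $p(N)$ has the following property. For every circuit $G:\{0,1\}^S\to\{0,1\}^{S+1}$ with an $N$-bit description, and every $\sigma\in\{0,1\}^S$,*
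$$\Pr[A(G,G(\sigma))=1]-\Pr[A(G,w)=1]\ge1/p(N),$$
*where $w\in\{0,1\}^{S+1}$ is uniform.*

**Proof:** We apply Fact 1 with payoff $A(G,G(\sigma))-E_wA(G,w)$. It suffices to show that for every distribution $\mu$ on pairs $(G,\sigma)$, some deterministic circuit has expected payoff at least $1/poly(N)$ and size $poly(N)$, with polynomials independent of $\mu$. The required $A$ then runs a random member of the list given by Fact 1.

*The construction.* A *gadget* takes $S$ bits $\pi$ and samples a fresh pair $(G,\sigma)$ from $\mu$. It publishes $(G,\sigma\oplus\pi)$ and outputs $G(\sigma)$. Its output is efficiently computable from $\pi$ and the published pair.

A *doubler* is a chain of $S$ gadgets. Each passes its first $S$ output bits onward and sets its last bit aside. The doubler thus turns $S$ bits into two strings of $S$ bits: the string passed on by the last gadget, and the bits set aside.

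Put a doubler at every inner node of a complete binary tree of depth $h\le N$. The root receives a uniform string $\pi_0$, and each doubler sends one of its two strings to each child. The *label* of a leaf is the first bit it receives. The *example* of a leaf is its address together with all pairs published on its path.

Given $\pi_0$, a circuit of size $poly(N)$ computes the label from the example. So there is $k=poly(N)$, independent of $h$ and $\mu$, such that the examples fit in $k$ bits and the labels are given by some $C_\tau$ with $|\tau|=k$. Let $q=q(k)\ge2$ be as in Definition 4, and set $h=\lceil2\log q\rceil$. This is at most $N$ for large $N$. The number of gadgets is $g=S(2^h-1)=poly(N)$.

*The experiment.* Choose $q+1$ leaves independently and uniformly. Give the learner the labelled examples of the first $q$ and the example of the last. The experiment succeeds if the learner predicts the last label. For every outcome of the construction, this has probability at least $1/2+1/q$.

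*The hybrids.* An *ideal* gadget ignores its input. It publishes a circuit $G$ sampled from $\mu$ together with a uniform string, and outputs $S+1$ fresh uniform bits. Order the gadgets so that each comes after those that supply its input. In hybrid $i$ the first $i$ gadgets are ideal.

In hybrid $g$ the labels are uniform and independent of the examples. The last leaf repeats an earlier one with probability at most $q/2^h\le1/q$. So the experiment succeeds with probability at most $1/2+1/(2q)$. Hence, for some $i$, the success probability drops by at least $1/(2qg)$ from hybrid $i-1$ to hybrid $i$.

In hybrid $i-1$, the input $\pi$ of gadget $i$ is uniform and is used nowhere else. So the string $\sigma\oplus\pi$ that it publishes is uniform, and independent of $(G,\sigma)$ and of all other randomness. The two hybrids therefore differ only in whether this gadget outputs $G(\sigma)$ or a uniform $w$.

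By averaging, fix that published string and all remaining randomness, including the samples of the other gadgets, so that the drop is preserved. The outputs of the other gadgets are now constants. The experiment becomes a deterministic circuit of size $poly(N)$ whose inputs are $G$ and the output of gadget $i$. Its expected payoff under $\mu$ is at least $1/(2qg)$, as required. ∎
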